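# To Drop Half: Local Minima, Fast Rates and Privacy of Dropout in Non-convex Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout was designed to keep the nodes of a neural network from co-adapting, and it is customarily run at rate 1/2. We prove that 1/2 is a sharp threshold for this purpose. Consider a network that averages $m$ nodes from an arbitrary class, trained on the squared loss. At rates of at least 1/2, every network that cannot be improved by refitting one node satisfies a Pythagorean inequality, as a projection onto a convex set would. At every smaller rate, such a network can output zero although a single node fits the data exactly. At rate exactly 1/2, the constant in the inequality is the best that any method using $m$ nodes can achieve.

For fully connected networks of any depth, we show that standard dropout removes the bad local minima with respect to refitting a fixed number of neurons per layer. The remaining error vanishes with the width and depends only logarithmically on the size of the weights. Without dropout, bad minima of this kind exist at every width. From the Pythagorean inequality we also derive $O(1/n)$ bounds on the true excess risk over non-convex classes, with and without differential privacy.

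## 1 Introduction

Two things make neural networks hard to analyze. The training objective has poor local minima, and the class of functions is not convex, so even a global minimizer may generalize at only the slow rate $1/\sqrt n$. Dropout [Hinton et al., 2012; Srivastava et al., 2014] deletes each hidden node at random during training, usually with probability 1/2.

Jain, Kulkarni, Thakurta and Williams [2015] proposed that dropout both destabilizes poor local minima and stabilizes the optimum. They proved an escape result for one hidden layer, and fast rates and privacy for convex generalized linear models. Their work leaves open whether dropout helps with local minima in *deep* networks, and whether it gives fast rates for *non-convex* models. Their fast rate also concerns the dropout risk, not the risk of the final predictor. We address these questions, and find that the rate 1/2 is singled out by the answer.

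Our first result concerns an average $g$ of $m$ nodes from an arbitrary class $\mathcal F$, fitted to a target $y$. If no single node can be refitted to lower the dropout loss at rate 1/2, then
$$\|g-y\|^2+\frac{m-1}{m+1}\,\|g-h\|^2\le\|h-y\|^2\qquad\text{for every }h\in\mathcal F .$$
This needs no assumption on the class, the weights or the data (Theorem 1). No method with $m$ nodes achieves a larger constant. Higher rates give a smaller constant, and lower rates admit local minima that have learned nothing (Theorem 2). The threshold is asymptotically the same for other smooth losses, including the logistic loss (Theorem 4).

***Dropout in deep networks.*** Consider standard dropout on a fully connected network of width $m$, with any depth and activation. Every network that cannot be improved by refitting a few neurons per layer competes with all infinite ensembles of narrow networks. If the target is such an ensemble, the squared error is $\tilde O(m^{-1/2})$ (Theorem 5). Without dropout it can be constant (Theorem 7). A variant with a random rate gives $O(\log m/m)$ for every smooth convex loss, with no dependence on depth or weights (Theorem 8).

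***Excess risk for non-convex classes.*** At rate 1/2, all local minima of the one-hidden-layer objective have true excess risk $O(1/n)$ relative to the best node, even under misspecification. Below 1/2 local minima can be inconsistent. Without dropout, global minima can have excess risk of order $1/\sqrt n$ (Theorems 9 and 10).

***Private learning.*** The exponential mechanism applied to the dropout loss keeps the fast rate (Theorem 11).

Throughout, local minima are those of block-coordinate descent. We make no claim about stationary points of gradient descent, since even one neuron can have exponentially many poor ones [Auer et al., 1995]. The traps that dropout removes are those created by interactions *between* nodes.

**Paper organization.** Section 2 treats one hidden layer and Section 3 treats deep networks. Section 4 gives the excess risk bounds and Section 5 the private algorithm. The remaining proofs are in the appendices.

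## 2 Dropout for one-hidden-layer networks

***Problem setting.*** Let $(x,y)$ have any distribution with $\mathbb E y^2<\infty$. It may be the empirical distribution of a data set. Norms and inner products are those of $L^2$, and $R(g)=\|g-y\|^2$.

***Network architecture.*** Let $\mathcal F$ be any set of square-integrable functions of $x$, called *nodes*. A node may be a neuron with a fixed or trainable output weight, or an entire deep branch. A network consists of nodes $f_1,\dots,f_m\in\mathcal F$, with $m\ge2$. Its output and spread are
$$g=\frac1m\sum_i f_i,\qquad V=\frac1m\sum_i\|f_i-g\|^2 .$$

***Dropout heuristic.*** Fix a rate $\delta\in[0,1)$ and put $q=1-\delta$. Let $b_1,\dots,b_m$ be independent Bernoulli$(q)$ variables. The training objective is
$$J=\mathbb E_b\Big\|\frac1Z\sum_i b_if_i-y\Big\|^2,\qquad Z=1+q(m-1).$$
The usual normalizer is $qm$. Ours is $qm+\delta$, which amounts to running the usual dropout on labels multiplied by $Z/(qm)$. If output weights are trainable, one can instead apply this factor to the trained network. At rate 1/2 the factor is $1+1/m$.

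A network is a *node-wise minimum* if no replacement of a single $f_i$ by an element of $\mathcal F$ decreases $J$.

**Theorem 1 (Pythagorean inequality).** *Let $\mu$ be any distribution on $\mathcal F$, with mean $f$ and variance $\sigma^2=\mathbb E_{h\sim\mu}\|h-f\|^2<\infty$. Every node-wise minimum satisfies*
$$R(g)+\Big(1-\frac1Z\Big)\|g-f\|^2+\frac{2\delta-1}{Z}\,V\le R(f)+\frac{\sigma^2}{Z}.\tag{1}$$
*In particular, at rate $\delta=1/2$,*
$$R(g)+\frac{m-1}{m+1}\|g-f\|^2\le R(f)+\frac{2\sigma^2}{m+1}.\tag{2}$$

The spread $V$ is large when nodes cancel one another. Its coefficient changes sign at $\delta=1/2$, so from that rate on, cancellation cannot protect a poor network.

Two cases of (2) are worth noting. For $f\in\mathcal F$ there is no error term. For $y=f$ we get $\|g-f\|^2\le\sigma^2/m$. This is exactly Maurey's bound for $m$ independent draws from $\mu$ (see Barron [1993]). Here it holds at *every* node-wise minimum and for every representation $\mu$ of the target.

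*Proof of Theorem 1.* We have $\sum_i\|f_i\|^2=m(V+\|g\|^2)$ and $Z=qm+\delta$. Hence
$$\mathbb E\Big\|\sum_ib_if_i\Big\|^2=q^2m^2\|g\|^2+q\delta\sum_i\|f_i\|^2=qm\,(Z\|g\|^2+\delta V).$$
Put $\nu=\delta/Z$, so that $1-\nu=qm/Z$. Expanding $J$ gives $J=\nu\|y\|^2+(1-\nu)Q$, where
$$Q=R(g)+\nu V=(1-\nu)R(g)+\frac\nu m\sum_iR(f_i).\tag{3}$$
Thus $J$ and $Q$ have the same minima. Replacing $f_i$ by $h$ changes $Q$ by
$$\Delta_i(h)=(1-\nu)\Big[\frac2m\langle g-y,h-f_i\rangle+\frac{\|h-f_i\|^2}{m^2}\Big]+\frac\nu m\big[R(h)-R(f_i)\big].$$
Summing over $i$,
$$\sum_i\Delta_i(h)=(1-\nu)\Big[2\langle g-y,h-g\rangle+\frac{\|h-g\|^2+V}{m}\Big]+\nu\big[R(h)-R(g)-V\big].$$
Substitute $2\langle g-y,h-g\rangle=R(h)-R(g)-\|h-g\|^2$ and $(1-\nu)/m=q/Z$ to get
$$\sum_i\Delta_i(h)=R(h)-R(g)-\Big(1-\frac1Z\Big)\|h-g\|^2-\frac{2\delta-1}{Z}V.\tag{4}$$
At a node-wise minimum the left side is nonnegative. Average over $h\sim\mu$, using $\mathbb E R(h)=R(f)+\sigma^2$ and $\mathbb E\|h-g\|^2=\|f-g\|^2+\sigma^2$. This gives (1). For (2), put $Z=(m+1)/2$. ∎

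***Note.*** If no replacement lowers $Q$ by more than $\zeta$, then (4) gives (1) with an extra $m\zeta$ on the right. Since $Q\ge0$, such a point is reached from an initial value $Q_0$ after at most $Q_0/\zeta$ replacements. Each replacement is a least-squares fit of one node. Indeed, as a function of $f_i$,
$$J=\text{const}+\frac q{Z^2}\|f_i-t_i\|^2,\qquad t_i=Zy-q\sum_{j\ne i}f_j.\tag{5}$$

### 2.1 Optimality of rate one half

Say that $g$ *has offset* $c$ if $R(g)+c\|g-h\|^2\le R(h)$ for all $h\in\mathcal F$.

**Theorem 2 (Sharpness).** *Fix $m\ge2$.*

1. *For every $\delta<1/2$ there are a finite $\mathcal F$, a nonzero target $y\in\mathcal F$, and a strict node-wise minimum with $g=0$. There is also an $\mathcal F$ closed under scalar multiplication, with $y\in\mathcal F$, that has a node-wise minimum with $g\ne y$.*

2. *The largest offset that holds for all $\mathcal F$, all $y$ and all global minimizers of $J$ is*
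$$c_\delta=\min\Big\{1-\frac1Z,\ \frac mZ-1\Big\}=\frac{(m-1)\min\{\delta,1-\delta\}}{Z}.$$
*It is maximized only at $\delta=1/2$.*

3. *There are $\mathcal F$ and $y$ for which no linear combination of $m$ nodes has offset larger than $(m-1)/(m+1)$.*

*Proof.* **Part 1.** Work in $\mathbb R^3$, viewed as the functions on three equally likely inputs. Let $\|y\|=1$, and let $\omega_1,\dots,\omega_m$ be equally spaced unit vectors in the plane orthogonal to $y$. They sum to zero. By (5), a network is a node-wise minimum exactly when each $f_i$ is a nearest point of $\mathcal F$ to $t_i$.

First take $f_i=K\omega_i$ and $\mathcal F=\{y,f_1,\dots,f_m\}$. Then $g=0$ and $t_i=Zy+qK\omega_i$. The point $t_i$ is strictly closer to $f_i$ than to any other $f_j$. Moreover,
$$\|y-t_i\|^2-\|f_i-t_i\|^2=(1-2\delta)K^2-(2Z-1),\tag{6}$$
which is positive for large $K$.

For the second claim, let $\lambda=Z/(\delta Z+1-2\delta)$ and $f_i=\lambda(\delta y+\sqrt{1-2\delta}\,\omega_i)$. Let $\mathcal F$ be the union of the lines through $y,f_1,\dots,f_m$. Then $t_i=\lambda q(y+\sqrt{1-2\delta}\,\omega_i)$, and
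$$\langle t_i,f_i\rangle=\|f_i\|^2=\lambda^2q^2=\langle t_i,y\rangle^2,\qquad|\langle t_i,f_j\rangle|\le\lambda^2q^2 .$$
So $f_i$ is the projection of $t_i$ on its own line, and no other line gives a longer projection. The network is therefore a node-wise minimum. Its output is $\lambda\delta y$, and $\lambda\delta<1$.

**Part 2.** For $\delta\ge1/2$, offset $c_\delta$ follows from (1). Let $\delta<1/2$. Comparing a global minimizer with $(h,\dots,h)$ gives $R(g)+\delta V/Z\le R(h)$. Add this inequality, with weight $(1-2\delta)/q$, to (1) for the point mass at $h$, with weight $\delta/q$. The weights sum to one and the terms in $V$ cancel. The resulting offset is $\delta(m-1)/Z$.

For the converse, take orthonormal $e_1,\dots,e_m$, let $\mathcal F=\{0,e_1,\dots,e_m\}$, and let $y=\sum_ie_i/(2Z)$. By (3), a network with $k_i$ copies of $e_i$ has
$$Q=R(0)+\frac q{mZ}\sum_ik_i(k_i-1).$$
Hence $(0,\dots,0)$ and $(e_1,\dots,e_m)$ are both global minimizers. Testing the first against $h=e_1$ gives $c\le1-1/Z$. Testing the second against $h=0$ gives $c\le m/Z-1$. The first bound strictly decreases in $\delta$, the second strictly increases, and they agree at $1/2$.

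**Part 3.** This is a case of the lower bound of Liu and Barber [2018], and we include the short proof. Take orthonormal $e_1,\dots,e_{m+1}$ and $y=\sum_je_j$. Let $\mathcal F=\{ae_j\}_j$ with $a=(m+1)/2$. A combination $g$ of $m$ nodes misses some coordinate $j$. For $c\ge0$, each other coordinate satisfies $(g_i-1)^2+cg_i^2\ge c/(1+c)$. Offset $c$ against $h=ae_j$ therefore requires
$$1+\frac{mc}{1+c}+ca^2\le m+(a-1)^2 .$$
The left side increases in $c$, and equality holds at $c=(m-1)/(m+1)$. ∎

### 2.2 Other loss functions

For a general loss, write $R(g)=\mathbb E\,\ell(g(x);y)$. In this subsection dropout keeps a uniformly random set $S$ of exactly $k$ nodes, and the objective is $\mathbb E_S R\big(\frac1k\sum_{i\in S}f_i\big)$.

**Assumption 3.** *Nodes take values in $[-1,1]$. On this interval, for every label, $1\le\ell''\le\beta$ and $\ell''$ is $\beta$-Lipschitz.*

A constant multiple of the logistic loss satisfies this assumption.

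**Theorem 4 (The threshold for smooth losses).** *Under Assumption 3 there is $C=C(\beta)$ such that, if $C\le k\le m/2-C\sqrt m$, every node-wise minimum has offset $1/4$.*

*Conversely, let $k>(m+1)/2$, and suppose that for some label distribution the expected loss has a minimizer in $(-1,1)$. Then there is an instance with a node-wise minimum for which $R(g)>\min_{\mathcal F}R$.*

The proof is in Appendix A.

### 2.3 Comparison to related work

It is well known that dropout adds a variance penalty [Wager et al., 2013; Baldi and Sadowski, 2013]. The latter paper notes that the coefficient $\delta(1-\delta)$ of that penalty peaks at 1/2. The criterion (3) is that of negative correlation learning [Liu and Yao, 1999], whose link to dropout is discussed by Webb et al. [2020]. It is also the Q-aggregation criterion [Dai et al., 2012; Lecué and Rigollet, 2014], restricted to weights that are multiples of $1/m$. Over the whole simplex that criterion is convex. The restriction is what creates local minima and the threshold.

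Greedy arguments give error $O(\sup_{h\in\mathcal F}\|h\|^2/m)$ without dropout [Barron, 1993; Lee et al., 1996]. The error in (2) depends only on the comparator, and it is zero for single nodes.

Liang et al. [2015] proved offset $1/18$ for the two-node star estimator of Audibert [2007]. Two nodes with dropout give the optimal value $1/3$. In the terminology of Liu and Barber [2018], inequality (2) gives *relative concavity* $1/(m+1)$. They showed that this value is optimal for sparse vectors, and attained it for sparse vectors and low-rank matrices with specially designed thresholding rules. Dropout attains it for every set $\mathcal F$.

## 3 Dropout for deep networks

***Network architecture.*** There are $L$ fully connected hidden layers of width $m$, with an arbitrary activation $\phi$. We use standard dropout, so every hidden neuron has its own independent uniform mask bit:
$$x^0=x,\qquad x^j=2\,b^j*\phi(W^jx^{j-1}+c^j),\qquad g_b(x)=\langle a,x^L\rangle .$$
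Here $*$ is the coordinatewise product. The loss is the squared loss, and
$$J=\mathbb E_bR(g_b),\qquad M=\max_bR(g_b).$$
By convexity, any upper bound on $J$ also bounds the error of the mask-averaged predictor $\mathbb E_bg_b$.

***Local moves.*** Fix $1\le w\le m$. A *$w$-move* selects $w$ neurons in each hidden layer and changes their biases and their incoming and outgoing weights. It may also multiply all other output weights by one common factor in $[0,1]$. A *$w$-local minimum* is a network whose objective no $w$-move decreases.

***Comparators.*** Let $\mu$ be any distribution over networks $h$ of depth $L$ and width $w$. Put
$$f=\mathbb E_{h\sim\mu}\mathbb E_b\,h_b,\qquad\sigma^2=\mathbb E_{h\sim\mu}\mathbb E_b\|h_b-f\|^2,$$
and assume $\sigma<\infty$.

**Theorem 5 (Local minima at any depth).** *For a network with $0<J<\infty$, let*
$$\tau=w\sqrt{L/m},\qquad\kappa\ge\tau\sqrt{2\log(M/J)}+\tau^2/2 .$$
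*For every $t\in[0,1]$ there is a random $w$-move after which the objective $J'$ satisfies*
$$\mathbb EJ'\le(1-t)e^{\kappa}J+tR(f)+t^2\sigma^2.\tag{7}$$
*Consequently, every $w$-local minimum satisfies*
$$\sqrt J\le\|f-y\|+2\sigma\sqrt\kappa .\tag{8}$$

The weights of the trained network enter only through $\log M$, and the width need not grow with the number of samples. The reason is that under dropout a random neuron is almost dispensable, whatever the network computes.

**Lemma 6.** *Let $X:\{0,1\}^{mL}\to[0,M]$ have mean $J>0$ under uniform $b$. Let $U$ consist of $w$ uniformly chosen neurons from each layer, independently across layers. Write $b\setminus U$ for $b$ with the entries in $U$ set to zero. Then $\mathbb EX(b\setminus U)\le e^\kappa J$.*

*Proof.* Let $k_j$ be the number of zeros in layer $j$ of a mask. The density of $b\setminus U$ with respect to the uniform distribution is
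$$\Lambda=\prod_{j=1}^L2^w\frac{\binom{k_j}w}{\binom mw}\le\prod_j\Big(\frac{2k_j}m\Big)^w\le\exp\Big(\frac wm\sum_j(2k_j-m)\Big).$$
Under the uniform distribution, $\sum_j(2k_j-m)$ is a sum of $mL$ independent signs. Hence $\mathbb E\Lambda^s\le e^{s^2\tau^2/2}$. For $s>1$, Hölder's inequality and $X\le M$ give
$$\mathbb E[X\Lambda]\le\big(\mathbb EX^{s/(s-1)}\big)^{1-1/s}\,(\mathbb E\Lambda^s)^{1/s}\le J\,(M/J)^{1/s}e^{s\tau^2/2}.$$
If $M>J$, take $s=1+\sqrt{2\log(M/J)}/\tau$. If $M=J$, then $X$ is constant and the claim is immediate. ∎

*Proof of Theorem 5.* Draw $U$ as in Lemma 6, and independently draw $h\sim\mu$. Set to zero all weights between $U$ and the other hidden neurons. Copy $h$ onto $U$, with its output weights multiplied by $t$. Multiply the other output weights by $1-t$.

This is a $w$-move. Under mask $b$ the new output is $(1-t)g_{b\setminus U}+t\,h_{b|_U}$. Given $U$, the two terms are independent, because they use disjoint mask bits. Therefore
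$$\mathbb EJ'=\mathbb E\,R\big((1-t)g_{b\setminus U}+tf\big)+t^2\sigma^2 .$$
Convexity of $R$ and Lemma 6, with $X(b)=R(g_b)$, give (7).

At a $w$-local minimum, $J\le\mathbb EJ'$. Put $\rho=1-e^{-\kappa}\le\kappa$ and $P=R(f)+\rho\sigma^2$. For $s\in(0,1]$, take $t=\rho+(1-\rho)s$. Then $(1-t)e^\kappa=1-s$ and $t\le\rho+s$. So (7) yields $sJ\le(\rho+s)(P+s\sigma^2)$, that is,
$$J\le P+\rho\sigma^2+s\sigma^2+\rho P/s .$$
If $\rho P<\sigma^2$, the choice $s=\sqrt{\rho P}/\sigma$ gives $J\le(\sqrt P+\sigma\sqrt\rho)^2$. Otherwise $t=1$ gives $J\le R(f)+\sigma^2\le P+\sigma\sqrt{\rho P}$, which implies the same bound. Finally, $\sqrt P\le\|f-y\|+\sigma\sqrt\rho$. ∎

### 3.1 Application: learning with deep ReLU networks

Let $\phi$ be the ReLU, and let the target be an infinitely wide one-hidden-layer network:
$$y=f(x)=\mathbb E_{a,v,c}\big[a\,\phi(\langle v,x\rangle+c)\big],\qquad B^2=\mathbb E_{a,v,c}\big[a^2\|\phi(\langle v,\cdot\rangle+c)\|^2\big].$$
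Given $(a,v,c)$, build $h$ from $w$ copies of this neuron in the first layer. Every later neuron averages the previous layer, and the output is $a$ times the average of the last layer.

Dropout multiplies the output of $h$ by $L$ independent factors, each with mean $1$ and second moment $1+1/w$. Hence $\sigma^2\le(1+1/w)^LB^2$. This is $2^LB^2$ for $w=1$ and at most $eB^2$ for $w=L$.

Suppose $L^3\le m$, and that the weights, the biases, $\|y\|$ and $\mathbb E\|x\|_1^2$ are at most $m^{O(1)}$. Then $\log M=O(L\log m)$. By (8), every $L$-local minimum has
$$J=O\Big(B^2L^2\sqrt{\frac{\log m}m}+\frac1m\Big).$$

Inequality (7) also gives a rate of escape. If $\kappa\le1/2$ and $J\ge16\kappa\sigma^2$, then $t=2\kappa$ gives
$$\mathbb EJ'\le(e^{-\kappa}+\kappa/4)J\le(1-\kappa/2)J .$$
If the law of $(v,c)$ is known, as in a random-feature representation, the move needs no search. One draws $(v,c)$ and fits the two output scalars by least squares.

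Jain et al. [2015] obtain a decrease by a factor $1-\Omega(m^{-1/2})$ from a simpler perturbation, namely a random mask alone. Their result is for one hidden layer, requires $\|g\|\ge\|f\|$, and has an error floor that grows with the largest current node. Andoni et al. [2014] also treat one hidden layer, with polynomial targets and complex perturbations. The bound above has none of these restrictions.

### 3.2 Bad local minima without dropout

**Theorem 7.** *Let $\phi(t)=\mathbf 1\{t>0\}$ and $L=2$. For every $m$ there is a target that is a linear combination of three neurons, with coefficients of $\ell_1$ norm $3$, such that the objective without dropout has a $1$-local minimum of error $1/4$.*

*Proof.* Let $u_1,\dots,u_m,z_2$ be independent uniform bits, and let $z_1=u_1\oplus\dots\oplus u_m$. The input is $(u,z_1,z_2)$ and the target is
$$y=2z_1+\tfrac12z_2-\tfrac12(1-z_2).$$
Let the first layer output $u$. Let neuron $j$ of the second layer output $\mathbf 1\{\sum_iu_i\ge j\}$, with output weight $2(-1)^{j+1}$. This network computes $2z_1$, so its error is $1/4$.

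Now change one first-layer neuron $i$, and allow arbitrary changes in all later layers. Conditionally on $(u_j)_{j\ne i}$, the output takes at most two values, while $y$ is uniform on four points at unit spacing. The best two-valued predictor splits these points into two intervals. A split into $2+2$ points has error $1/4$, and a split into $1+3$ has error $1/2$. So no such change lowers the error. ∎

For comparison, apply Theorem 5 to this target with $w=1$. A path of two threshold neurons copies a bit whenever both are kept, so we may take $f=y$ with $\sigma=O(1)$. With dropout, every $1$-local minimum with polynomially bounded output weights therefore has error $O(\sqrt{\log m/m})$.

### 3.3 Random dropout rates

Theorem 5 does not control the network run with all its neurons, and we do not know whether its rate in $m$ is tight. A variant of dropout controls the full network and has a better rate.

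Let each hidden layer have $mw$ neurons, split into $m$ parts of size $w$. *Group* $i$ consists of the $i$-th part of every layer. Consecutive layers remain fully connected. For nonempty $S\subseteq[m]$, obtain $g_S$ by deleting the groups outside $S$ and dividing the output by $|S|$. Hidden layers are not rescaled.

Training draws $k$ uniformly from $\{1,\dots,m\}$ and keeps $k$ uniformly random groups. For a nonnegative loss $\ell$, the objective is
$$\frac1m\sum_{k=1}^m\Phi_k,\qquad\Phi_k=\mathbb E_{|S|=k}R(g_S).$$

**Theorem 8.** *Let $\ell$ be convex in the prediction. Suppose the objective is finite and cannot be decreased by changing the biases and incident weights of one group. Then $R(g_{[m]})\le R(h)$ for every network $h$ of depth $L$ and width $w$, evaluated without dropout.*

*If $\ell$ is also $\beta$-smooth, then for every distribution over such networks with mean $f$ and variance $\sigma^2$,*
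$$R(g_{[m]})\le R(f)+\frac{\beta\sigma^2(1+\log m)}{2m}.$$

*Proof.* Choose a group $i$ uniformly, disconnect it from the other groups, and copy a random $h$ onto it. If $i\notin S$, then $g_S$ is unchanged. If $i\in S$ and $|S|=k$, it becomes $((k-1)g_{S\setminus i}+h)/k$. By smoothness and then convexity, its expected risk is at most
$$\frac{k-1}kR(g_{S\setminus i})+\frac1kR(f)+\frac{\beta\sigma^2}{2k^2},$$
where the first term is absent for $k=1$.

The event $i\in S$ has probability $k/m$. Given this event, $S$ and $S\setminus i$ are uniform sets of sizes $k$ and $k-1$. Local optimality therefore gives
$$0\le\sum_{k=1}^m\Big[(k-1)\Phi_{k-1}-k\Phi_k+R(f)+\frac{\beta\sigma^2}{2k}\Big].$$
The first two terms telescope to $-m\Phi_m=-mR(g_{[m]})$, and $\sum_k1/k\le1+\log m$. For a fixed $h$, the smoothness step is not needed. ∎

### 3.4 Comparison to related work

Discarding unimportant neurons to make room for better ones is a known tool in landscape analysis [Freeman and Bruna, 2017]. Its deep versions either use a layer at least as wide as the sample [Nguyen, 2019] or *assume* that the networks tolerate deletion of neurons [Kuditipudi et al., 2019]. Those papers construct continuous paths, whereas our moves are discrete. Lemma 6 *proves* tolerance to deletion, for the dropout loss of every network. It is a multiplicative form of the level-1 inequality for Boolean functions [O'Donnell, 2014].

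Averaging an objective over random subsets to improve its local optima is the idea of non-oblivious local search [Filmus and Ward, 2014]. The telescoping in Theorem 8 is in the spirit of the Shapley potential [Hart and Mas-Colell, 1989]. Training at random widths is used in slimmable networks [Yu and Huang, 2019].

## 4 Fast rates of convergence for non-convex classes

***Problem setting.*** We return to the architecture of Section 2. The objective is now computed on $n$ independent samples, with empirical risk $R_n$ and empirical norm $\|\cdot\|_n$. The population risk *without* dropout is $R$.

Nodes and labels take values in $[-1,1]$. We assume that some $N$ elements of $\mathcal F$ form an $\eta$-cover of $\mathcal F$ in the supremum norm. Fix any $f^*\in\mathcal F$, for instance the best node. No relation between $\mathcal F$ and the regression function is assumed.

**Theorem 9 (Generalization of local minima).** *For the squared loss, with probability at least $1-\gamma$,*
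$$R(g)-R(f^*)=O\Big(\frac{m\log N+\log(1/\gamma)}{\min\{\delta,1-\delta\}\,n}+\eta\Big).$$
*If $\delta\ge1/2$, this holds simultaneously for all node-wise minima. If $0<\delta<1/2$, it holds for all global minima.*

*In the range of the first part of Theorem 4, for a $G$-Lipschitz loss with $G\ge1$, all node-wise minima satisfy the bound $O\big(G^2(m\log N+\log(1/\gamma))/n+G\eta\big)$.*

For a finite class and $m=2$, this is the minimax rate $\log|\mathcal F|/n$ of model selection aggregation [Tsybakov, 2003]. For a class that is Lipschitz in $d$ bounded parameters, it is $O(d\log n/n)$. Two copies of such a network, trained with dropout on the copies, thus match the best single copy at the fast rate.

**Theorem 10 (Both conditions on the rate are needed).** *Fix $m\ge2$ and use the squared loss.*

1. *Let $\delta=0$. For all large $n$ there is an instance with $|\mathcal F|=2$ on which, with probability at least $1/10$, every global minimum has excess risk at least $2/(m\sqrt n)$.*

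2. *Let $\delta<1/2$. There is a noiseless instance with finite $\mathcal F$ on which, with probability tending to one as $n\to\infty$, some node-wise minimum has excess risk $(1-2\delta)/(6m)$.*

Both theorems are proved in Appendix B.

### 4.1 Comparison to related work

Jain et al. [2015] derive their fast rate from strong convexity in the parameters. No such convexity is available here, and Theorem 1 takes its place. Methods that output an element of a non-convex class cannot in general beat $1/\sqrt n$ [Lee et al., 1998]. Neither can empirical risk minimization over the convex hull [Lecué and Mendelson, 2009].

The fast rate is already attained by estimators designed for it [Audibert, 2007; Dai et al., 2012; Lecué and Rigollet, 2014]. The passage from an offset to a risk bound is due to Liang et al. [2015] and Kanade et al. [2022]. What is new is that the dropout objective provides the offset, and provides it at all node-wise minima exactly when $\delta\ge1/2$.

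## 5 Private learning of non-convex classes using dropout

An algorithm is *$\epsilon$-differentially private* if changing one sample changes the probability of every output event by a factor of at most $e^\epsilon$ [Dwork et al., 2006]. Theorem 1 tolerates approximate minimization, so it can be combined with the exponential mechanism [McSherry and Talwar, 2007]. We keep the setting of Section 4, with the squared loss, $m=2$ and $\delta=1/2$.

> **Algorithm 1: Private dropout learning**
>
> 1. Fix a data-independent $\eta$-cover $\mathcal F_0\subseteq\mathcal F$ of size $N$.
> 2. For $f_1,f_2\in\mathcal F_0$, compute the criterion (3): $Q=\frac23R_n\big(\frac{f_1+f_2}2\big)+\frac16R_n(f_1)+\frac16R_n(f_2)$.
> 3. Sample a pair with probability proportional to $e^{-\epsilon nQ/8}$, and output $g=(f_1+f_2)/2$.

**Theorem 11.** *Algorithm 1 is $\epsilon$-differentially private. With probability at least $1-2\gamma$,*
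$$R(g)-R(f^*)=O\Big(\Big(1+\frac1\epsilon\Big)\frac{\log(N/\gamma)}n+\eta\Big).$$

*Proof.* Changing one sample changes $Q$ by at most $4/n$. Each sampling weight, and their sum, then changes by a factor of at most $e^{\epsilon/2}$. This proves privacy.

Let $\zeta=8\log(N^2/\gamma)/(\epsilon n)$. Pairs with $Q>\min Q+\zeta$ have total probability at most $N^2e^{-\epsilon n\zeta/8}=\gamma$. For every other pair, (4) gives
$$R_n(g)+\tfrac13\|g-h\|_n^2\le R_n(h)+2\zeta\qquad\text{for all }h\in\mathcal F_0 .$$
Choose $h\in\mathcal F_0$ within $\eta$ of $f^*$, so that $R(h)\le R(f^*)+4\eta$. Now apply Lemma 12 of Appendix B to the class $\mathcal F_0$ with comparator $h$. ∎

## A Proof of Theorem 4 (the threshold for smooth losses)

Constants $C_1,C_2$ depend only on $\beta$. Fix $h\in\mathcal F$ and a point $(x,y)$, and evaluate all functions at $x$. Put
$$u_i=f_i-g,\qquad d=h-g,\qquad v=\frac1m\sum_iu_i^2 .$$
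Then $\sum_iu_i=0$, $|u_i|\le2$, $|d|\le2$ and $v\le1$.

Draw $k$ of the $u_i$ without replacement. Let $u$ be the last one drawn, and let $A$ be the sum of the others divided by $k$. Replace each node in turn by $h$, and sum the $m$ resulting changes in the objective at $(x,y)$. The sum is
$$T=k\,\mathbb E\big[\ell(g+A+d/k)-\ell(g+A+u/k)\big].$$
Write $\ell(g+t)=\ell(g)+\ell'(g)t+\frac12\ell''(g)t^2+r(t)$. Then $|r''(t)|\le\beta|t|$ and $|r'(t)|\le\beta t^2/2$.

***The quadratic part.*** A sum of $j$ draws without replacement has mean zero and variance $j(m-j)v/(m-1)$. So the linear and quadratic terms contribute exactly
$$\ell'(g)d+\frac{\ell''(g)}{2k}(d^2-\theta v),\qquad\theta=\frac{m+1-2k}{m-1}.$$

***The remainder.*** Expanding $r$ around $A$ bounds its contribution by
$$\mathbb E[r'(A)(d-u)]+\frac\beta{2k}\,\mathbb E\big[(|A|+2/k)(d^2+u^2)\big].\tag{9}$$
We have $\mathbb EA^2\le v/k$ and $\mathbb Eu^4\le4v$. Sampling with replacement can only increase the expectation of a convex function of the sum [Hoeffding, 1963, Theorem 4]. Hence $\mathbb EA^4\le(4kv+3k^2v^2)/k^4\le7v/k^2$. By Cauchy–Schwarz,
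$$\mathbb E|A|^3\le\sqrt7\,vk^{-3/2},\qquad\mathbb E[|A|u^2]\le2vk^{-1/2}.$$
Also $\mathbb E[u\mid A]=-kA/(m-k+1)$, and $k\le m-k+1$. Therefore $|\mathbb E[r'(A)u]|\le\frac\beta2\mathbb E|A|^3$. Finally,
$$|d\,\mathbb Er'(A)|\le\frac{\beta|d|v}{2k}\le\frac\beta4\big(d^2k^{-1/2}+vk^{-3/2}\big).$$
So (9) is at most $C_1(d^2k^{-1/2}+vk^{-3/2})$.

***Conclusion.*** Combine the two parts, using $1\le\ell''\le\beta$, $\theta\ge0$ and $\ell'(g)d\le\ell(h)-\ell(g)-d^2/2$. This gives
$$T\le\ell(h)-\ell(g)-\Big(\frac12-\frac{C_2}{\sqrt k}\Big)d^2-\Big(\theta-\frac{C_2}{\sqrt k}\Big)\frac v{2k}.$$
For $C$ large enough, $k\ge C$ gives $C_2/\sqrt k\le1/4$. If $k\le m/4$, then $\theta\ge1/2$. If $k>m/4$, then $\theta\ge2C/\sqrt m\ge C/\sqrt k$. In both cases the last term is nonpositive, so $T\le\ell(h)-\ell(g)-d^2/4$. At a node-wise minimum, $T$ has nonnegative expectation over $(x,y)$. This proves offset $1/4$.

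***The converse.*** For the squared loss, the variance formula above shows that the $k$-out-of-$m$ objective equals $Q$, with $Z=k$ and $\delta=(m-k)/(m-1)$. If $k>(m+1)/2$, then $\delta<1/2$. Take the finite example of Theorem 2(1), and call its target $f^*$.

Draw labels independently of $x$, from a distribution whose expected loss has a minimizer $u_0\in(-1,1)$. Replace each node $h$ by $u_0+s(h-f^*)$. For some $a>0$, the objective becomes $\text{const}+as^2Q+O(s^3)$. For small $s>0$, the finitely many strict inequalities that define the node-wise minimum still hold. Its output $u_0-sf^*$ is strictly worse than the node $u_0$. ∎

## B Proofs of Theorems 9 and 10 (fast rates)

**Lemma 12.** *In the setting of Section 4, let $\ell$ be $G$-Lipschitz on $[-1,1]$ with $G\ge1$. Let $0<c\le1$ and $t=m\log N+\log(1/\gamma)$. With probability at least $1-\gamma$, every average $g$ of $m$ nodes satisfies*
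$$R(g)-R(f^*)\le\Big[R_n(g)-R_n(f^*)+c\|g-f^*\|_n^2\Big]+\frac{9G^2t}{cn}+6G\eta .$$

*Proof.* First let $g$ be one of the at most $N^m$ averages of elements of the cover. Put
$$X=\ell(g;y)-\ell(f^*;y)+c(g-f^*)^2 .$$
Then $|X|\le3G|g-f^*|\le6G$. Write $\mathbb E_n$ for the sample mean. By Bernstein's inequality, with probability at least $1-e^{-t}$,
$$\mathbb EX-\mathbb E_nX\le\sqrt{\frac{18G^2\|g-f^*\|^2t}n}+\frac{4Gt}n\le c\|g-f^*\|^2+\frac{9G^2t}{cn}.$$
The term $c\|g-f^*\|^2$ cancels against the same term in $\mathbb EX$. A union bound proves the claim for all these averages.

Any other average is within $\eta$ of one of them in the supremum norm. Passing between the two changes $R$ by at most $G\eta$ and $X$ by at most $5G\eta$. ∎

*Proof of Theorem 9.* Apply Theorem 1, 2(2) or 4 to the empirical distribution. The bracket in Lemma 12 is then nonpositive. For the squared loss, use $G=4$ and $c=c_\delta\ge\min\{\delta,1-\delta\}/2$. In the setting of Theorem 4, use $c=1/4$. ∎

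*Proof of Theorem 10.* **Part 1.** Let $\mathcal F$ consist of the constants $0$ and $1$. Let $y\in\{-1,1\}$ have mean $a=1/(2m)-n^{-1/2}$. The best node is $0$.

Without dropout, a global minimum outputs a point of $\{0,1/m,\dots,1\}$ nearest to the sample mean. If the sample mean exceeds $1/(2m)$, then $g\ge1/m$, and
$$R(g)-R(0)=g(g-2a)\ge\frac2{m\sqrt n}.$$
By the Berry–Esseen theorem, the probability of this event tends to $\Pr\big[\mathcal N(0,1-\tfrac1{4m^2})>1\big]$, which exceeds $1/10$.

**Part 2.** Let $x$ be uniform on three points. Take
$$f_j=\Big(\cos\frac{2\pi j}m,\ \sin\frac{2\pi j}m,\ 0\Big),\qquad y=\Big(0,\ 0,\ \sqrt{\frac{1-2\delta}{2m}}\Big),$$
and let $\mathcal F=\{y,f_1,\dots,f_m\}$. Up to scale, this is the first example of Theorem 2(1) with $K^2=2m/(1-2\delta)$. Since $Z\le m$, the quantity (6) is positive. So $(f_1,\dots,f_m)$ is a strict node-wise minimum for the population.

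The finitely many strict inequalities persist when the empirical frequencies are close enough to uniform, which happens with probability tending to one. The network outputs $0$, so its excess risk is $\|y\|^2=(1-2\delta)/(6m)$. ∎
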